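# Limits of mean-field function counting for structured data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem gives the capacity of a linear classifier on isolated points. Its mean-field extension by Rotondo, Cosentino Lagomarsino and Gherardi treats randomly oriented multiplets of $k$ points that must share a label, and predicts their capacity from $k-1$ symmetrized conditional probabilities. Here we determine how accurate this prediction is for worst-case shapes, and how much it could be improved. The input dimension is sent to infinity first, and $k$ is large. The largest factor by which the formula overestimates the capacity lies between $(1-o(1))\,k/\ln k$ and $(4+o(1))\,k/\ln k$. No other formula in the same parameters is accurate for all shapes either. We construct two simplices whose parameters are exactly equal and whose capacities differ by a factor of order at least $k/\ln^2k$, and we prove that this factor never exceeds $40k/\ln k$. For comparison, the capacities of any two multiplets of $k$ points differ by a factor of at most $2k-1$.

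## I. Introduction

The capacity of a linear classifier is the number of randomly labeled inputs per dimension that it can separate. For isolated points it follows from Cover's counting argument [1], or from Gardner's statistical mechanics [2]. In invariant recognition an input is a whole set of points, all requiring the same label, and the capacity depends on the shape of this set [3,4].

Rotondo, Cosentino Lagomarsino and Gherardi [5] carried Cover's recursion over to multiplets of $k$ points. They obtained the prediction

$$\alpha_{\rm mf}=\Big(k-\frac12-\sum_{l=2}^k\tilde\Psi_l\Big)^{-1}.\tag{1}$$

Here $\tilde\Psi_l$ is the probability that a random hyperplane keeps $l$ points on one side, given that it does so for $l-1$ of them, averaged over the choice of the points. They proposed these numbers as the only parameters relevant to separability. Equation (1) recovers the known capacity of doublets [6] and agrees well with simulations of triplets. The recursion was later described as a mean-field theory and used to study a satisfiability transition [7,8].

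Related work follows two other lines. (a) Replica theory expresses the capacity as the inverse of a mean squared distance to a convex cone [4]. Conic integral geometry makes formulas of this kind rigorous [9,10]. (b) Cover's count has been extended to data supported on low-dimensional sets [11]. To our knowledge, none of these works bounds the error of Eq. (1) for general $k$, or asks how much the $\tilde\Psi_l$ reveal about the capacity.

Here we address both questions for large $k$ and worst-case shapes. We (i) construct simplices on which Eq. (1) is too large by a factor $(1-o(1))\,k/\ln k$, and (ii) prove that no multiplet is worse by more than a factor $4+o(1)$. We then (iii) show that the best possible formula in the $\tilde\Psi_l$ has worst-case error $\sqrt k$, up to logarithms. A constant guess has worst-case error $\sqrt{2k-1}$, so the room for improvement over guessing is only logarithmic.

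## II. True and predicted capacity

A *multiplet* is a list $X=(\xi_1,\dots,\xi_k)$ of unit vectors in an open half-space, with repetitions allowed. We call it a *simplex* if the vectors are linearly independent. Only directions matter, so in examples we omit the normalization.

The data are $p$ independent, uniformly rotated copies of $X$ in $\mathbb R^n$. Let $C_{n,p}$ be the average number of labelings of the copies that a hyperplane through the origin can realize. The capacity $\alpha_{\rm c}$ is the value of $p/n$ at which $C_{n,p}/2^p$ drops from 1 to 0, as $n\to\infty$ with $X$ fixed.

Let $\gamma$ be the standard Gaussian measure, and let $g$ have law $\gamma$. For a subset $S$ of the points, put

$$K_S=\{w:\ w\cdot\xi_i\ge0\text{ for all }i\in S\},\qquad P(S)=\gamma(K_S),$$

and write $K=K_X$. The true capacity is

$$\alpha_{\rm c}=1/\delta,\qquad \delta=\mathbb E\,\mathrm{dist}(g,K)^2 .\tag{2}$$

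This is the formula of Ref. [4]. The Appendix derives it from Ref. [9] for the present ensemble.

Define the *cut* made by a new point $i\notin S$ as

$$\chi_i(S)=1-\frac{P(S\cup i)}{P(S)}.$$

If the points arrive in uniformly random order, $1-\tilde\Psi_l$ is the mean cut of the $l$th point. This is the symmetrization prescribed in Refs. [5,8]. The first cut is $1/2$, so we set $\tilde\Psi_1=1/2$, and Eq. (1) becomes

$$\alpha_{\rm mf}=1/M,\qquad M=\sum_{l=1}^k(1-\tilde\Psi_l).$$

In learning-theoretic terms, $M$ is the mean number of mistakes of the Gibbs algorithm [12] on the points of one multiplet.

Both $M$ and $\delta$ lie in $[\frac12,k-\frac12]$. For $\delta$, this is because $K$ contains a ray and lies in a half-space. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.**

(a) As $k\to\infty$, uniformly over multiplets of $k$ points,
$$M\ge\Big(\frac14-o(1)\Big)\frac{\delta\ln k}{k}.$$

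(b) For every $k\ge2$ there are simplices of $k$ points with $M\le\ln k+3$ and with $\delta$ arbitrarily close to $k-\frac12$.

(c) For all integers $2\le d\le k$ there is a simplex of $k$ points with $d-1<\delta<d$ and $M\le 7+2d\ln d/k$.

Parts (a) and (b) give

$$(1-o(1))\frac{k}{\ln k}\le\sup_X\frac{\alpha_{\rm mf}}{\alpha_{\rm c}}\le(4+o(1))\frac{k}{\ln k}.\tag{3}$$

Part (c) shows that (a), together with $M\ge\frac12$, has the right order over the whole range of capacities.

**Theorem 2.** The following hold for all sufficiently large $k$.

(a) There are simplices $X,X'$ of $k$ points with exactly the same $\tilde\Psi_2,\dots,\tilde\Psi_k$, and with $\delta(X)\ge ck/\ln k$ and $\delta(X')\le C\ln k$.

(b) There is an explicit affine function $M^*$ of the $\tilde\Psi_l$ such that every multiplet of $k$ points satisfies
$$\frac{\delta\ln k}{5k}\le M^*\le8\delta .$$
In particular, multiplets with equal parameters have capacities within a factor $40k/\ln k$.

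Any positive function $F$ of the $\tilde\Psi_l$ takes the same value on $X$ and $X'$. Hence

$$\frac{c\sqrt k}{\ln k}\le\inf_F\,\sup_X\,\max\Big\{\frac{F}{\alpha_{\rm c}},\frac{\alpha_{\rm c}}{F}\Big\}\le\sqrt{\frac{40k}{\ln k}},\tag{4}$$

where the upper bound uses $1/F=M^*\sqrt{5k/(8\ln k)}$.

It is convenient to collect the parameters in a polynomial. Let $S_\eta$ be the random subset that omits each point independently with probability $\eta$. The *rate* of $X$ is

$$r(\eta)=\sum_i\mathbb E\,\chi_i(S_\eta\setminus i)=k\sum_{l=1}^k\binom{k-1}{l-1}(1-\eta)^{l-1}\eta^{k-l}(1-\tilde\Psi_l).\tag{5}$$

It has degree at most $k-1$, and $r(1)=k/2$. For fixed $k$, knowing $r$ is equivalent to knowing all the $\tilde\Psi_l$. Directly from the definition,

$$M=\int_0^1r\,d\eta,\qquad \eta\,r=\mathbb E\sum_{i\notin S_\eta}\chi_i(S_\eta),\qquad(1-\eta)\,r=\mathbb E\sum_{i\in S_\eta}\chi_i(S_\eta\setminus i).\tag{6}$$

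We use two further properties.

*Additivity.* If $X$ is a union of blocks in mutually orthogonal subspaces, then $K_S$ is a product. Thus $r$ and $\delta$ are sums over the blocks.

*Continuity.* The $P(S)$ and $\delta$ depend only on the overlap matrix $\rho=(\xi_i\cdot\xi_j)$, and they are continuous in it. To see this, represent the points by the columns of $\rho^{1/2}$ and use dominated convergence, noting that $K$ has an interior point. Replacing $\rho$ by $(1-\zeta)\rho+\zeta I$, with $\zeta>0$ small, therefore turns any multiplet into a simplex and changes $r$ and $\delta$ arbitrarily little.

## III. Chains (large overestimates)

All our examples are built from a *gate*, a group of points that hides the rest of the multiplet until every level of the gate has arrived.

Fix $h\ge1$ and positive integers $N_1,\dots,N_h$. Fix also a *core* $Y$, which is a list of vectors in an open half-space of $\mathbb R^q$. The lengths of the core vectors do matter. In $\mathbb R^h\oplus\mathbb R^q$ define

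$$x_j=\sum_{i<j}\epsilon^ie_i-\epsilon^je_j\quad(1\le j\le h),\qquad x(y)=\sum_{i\le h}\epsilon^ie_i+\epsilon^{h+1}y\quad(y\in Y).$$

Level $j\le h$ of the multiplet consists of $N_j$ copies of $x_j$. Level $h+1$ consists of the points $x(y)$.

The *depth* of a nonempty subset is the largest $j\ge0$ such that it meets each of the levels $1,\dots,j$ and also some higher level. For nonempty $T\subseteq Y$, put

$$V(T)=\mathbb E\Big(\min_{y\in T}y\cdot g\Big)_+^h .$$

**Lemma 1.** As $\epsilon\to0$, we have $\delta\to h+\delta(Y)$. The cut of a point added to a nonempty set $S$ tends to

- $1$, if the depth increases;
- $1-V(T\cup y)/V(T)$, if $S$ has depth $h$ and core part $T$, and the new point is $x(y)$;
- $0$, otherwise.

The convergence is uniform over compact families of cores.

*Proof.* Write $w=(w_1,\dots,w_h,w')$ and $t_j=-\sum_{i\le j}\epsilon^iw_i$, with $t_0=0$. Then

$$w\cdot x_j=t_j-2t_{j-1},\qquad w\cdot x(y)=\epsilon^{h+1}y\cdot w'-t_h .$$

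These can all be made positive, so the points form a multiplet.

The cone $K$ contains $\{0\}\times K_Y$. Conversely, $w\in K$ implies $0\le t_1\le\dots\le t_h\le\epsilon^{h+1}\min_y y\cdot w'$. Hence $w'\in K_Y$ and $w_i=O(\epsilon|w'|)$ for $i\le h$. This gives the limit of $\delta$.

Let $S$ have depth $j$. Its points of level at most $j$ impose $t_i\ge2t_{i-1}$ for $i\le j$. Each of its higher points imposes $t_j\le\epsilon^{j+1}\ell(w)$, where $\ell$ is a linear form in the coordinates beyond $w_j$. If $j=h$, these forms are $y\cdot w'$ with $y\in T$. If $j<h$, the form is $-w_{j+1}$ at level $j+1$, and tends to $+w_{j+1}$ at all higher levels. Since the depth is maximal, only one of these two signs occurs in $S$.

Change variables from $w_i$ to $t_i/\epsilon^{j+1}$, for $i\le j$. The Jacobian is $\epsilon^{j(j+1)/2}$. The Gaussian density of $(w_1,\dots,w_j)$ is bounded by $(2\pi)^{-j/2}$ and tends to this value. By dominated convergence,

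$$\epsilon^{-j(j+1)/2}P(S)\to\begin{cases}A_j,&j<h,\\ A_hV(T),&j=h,\end{cases}$$

with positive constants $A_j$ that do not depend on $S$. Taking ratios gives the cuts. The same argument applies along any convergent sequence of cores, which gives uniformity. ∎

Lemma 1 shows that the limiting rate is

$$r_0(\eta)+\Gamma(\eta)\,r_Y(\eta),\qquad \Gamma(\eta)=\prod_{j=1}^h(1-\eta^{N_j}).\tag{7}$$

Here $r_0$ depends only on the gate and on the number of core vectors. The *core rate* $r_Y$ is defined by the first sum in Eq. (5), with cuts $1-V(T\cup y)/V(T)$ for $T\ne\emptyset$ and cut zero for $T=\emptyset$.

A *chain* with $d$ levels has $h=d-1$ and a core made of $N_d$ copies of one vector. As $\epsilon\to0$, its $\delta$ tends to $d-\frac12$. Its $M$ tends to $\frac12$ plus the mean number of arrivals that increase the depth.

Assume $N_1\le\dots\le N_d$, and give the points independent exponential arrival times of mean 1. Level $j$ first appears at time $T_j=E_j/N_j$, where the $E_j$ are independent exponentials of mean 1. The depth can increase in only two ways.

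(i) A level $j\le d-1$ first appears after all lower levels have appeared. We call such a level a *record*.

(ii) The levels present are exactly $1,\dots,j$, and a higher level appears. This requires $\max_{i\le j}T_i<\min_{i>j}T_i$. Since the $N_i$ are nondecreasing, it implies $\max_{i\le j}E_i<\min_{i>j}E_i$, which has probability $1/\binom dj\le1/d$.

Summing (ii) over $1\le j\le d-1$ gives

$$\lim_{\epsilon\to0}M\le\frac32+\mathbb E\,\#\{\text{records}\}.\tag{8}$$

*Proof of Theorem 1(b).* Take $d=k$ and all $N_j=1$. Level $j$ is a record with probability $1/j$, so the right side of Eq. (8) is at most $\frac52+\ln k$. Choose $\epsilon$ small and perturb the chain into a simplex. ∎

*Proof of Theorem 1(c).* Put $N=\lfloor k/d\rfloor$ and $a=\lceil d^{1/N}\rceil$. List $a$ levels of multiplicity 1, then $a^2$ levels of multiplicity 2, and so on, and keep the first $d-1$. Since $a^N\ge d$, their multiplicities are at most $N$. The remaining points, at least $N$ of them, form the core.

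The levels of multiplicity 1 contain at most $1+\ln a$ records on average. A level of multiplicity $s\ge2$ is a record only if it appears after all levels of smaller multiplicity. With $z=ae^{-t}$, the mean number of such records is at most

$$a^s\int_0^\infty se^{-st}\prod_{i=1}^{s-1}(1-e^{-it})^{a^i}dt\le\int_0^\infty sz^{s-1}e^{-(z+\dots+z^{s-1})}dz\le\frac2{(s-1)^2}.$$

The last step uses $z+\dots+z^{s-1}\ge(s-1)z^{s/2}$.

Equation (8) now gives $\lim M\le\frac52+\frac{\pi^2}3+\ln a$. Since $a\le2d^{1/N}$ and $N\ge k/(2d)$, this is less than $6.5+2d\ln d/k$. Again choose $\epsilon$ small and perturb. ∎

## IV. Polytopes (arbitrary overlaps)

We now show that chains are extremal up to a constant. The idea is that a multiplet with large $\delta$ contains about $\delta/2$ or more disjoint groups of points, each of which enlarges $K$ appreciably when removed. The cuts cannot become small while many of these groups are still missing.

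**Proposition.** Fix $0<\beta<\frac14$. As $k\to\infty$,

$$\eta\,r(\eta)\ge1-o(1),$$

uniformly over multiplets with $\delta>k/\ln k$ and over $k^{-\beta\delta/k}<\eta\le1$.

By continuity we may assume that $X$ is a simplex in $\mathbb R^k$. Let $\mu$ be $\gamma$ conditioned on $K$, with mean $m$ and covariance $\Sigma$. Since $K$ is a cone, $|w|$ has the same law under $\mu$ as under $\gamma$. In particular,

$$|m|^2=\operatorname{tr}(I-\Sigma).\tag{9}$$

We need the following auxiliary estimates. We claim no novelty for them, and prove them in the Appendix.

**Lemma 2.** For every simplex,

$$\Sigma\preceq I,\qquad\frac\delta2\le|m|^2\le4\delta,\qquad\sum_i\chi_i(X\setminus i)\le2|m|^2 .$$

We also use three standard facts [13,14]. Marginals of log-concave densities are log-concave. A log-concave density of variance 1 on the line is at most 1. A centered log-concave density in the plane with identity covariance is at most $Ce^{-c|z|}$ at every point $z$.

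*Proof of the Proposition.*

*Step 1: the covariance as a sum over facets.* For $w$ with law $\mu$, set

$$z=\Sigma^{-1/2}(w-m),\qquad\sigma_i=|\Sigma^{1/2}\xi_i|,\qquad u_i=\frac{\Sigma^{1/2}\xi_i}{\sigma_i},\qquad s_i=\frac{w\cdot\xi_i}{\sigma_i}.$$

Then $z$ is centered and log-concave with identity covariance. Each $u_i$ is a unit vector, and $s_i=u_i\cdot z+\mathbb Es_i\ge0$.

Let $\nu_i$ be surface measure on the facet $\{s_i=0\}$ of $K$, weighted by $\sigma_i$ times the density of $\mu$. Its total mass $f_i$ is the density of $s_i$ at 0, so $f_i\le1$. Integration by parts gives

$$\mathbb E[\phi(w)\,w]-\mathbb E\nabla\phi(w)=\sum_i\frac{\xi_i}{\sigma_i}\int\phi\,d\nu_i .\tag{10}$$

Apply this to the coordinates of $w-m$. Multiplying the result by $\Sigma^{1/2}$ on the left and $\Sigma^{-1/2}$ on the right gives

$$\Sigma-I=\sum_iu_ib_i^{\mathsf T},\qquad b_i=\int z\,d\nu_i .\tag{11}$$

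For a unit vector $v$, consider the marginal density of $z$ on a plane containing $u_i$ and $v$. The quantity $\int(v\cdot z)^2d\nu_i$ is the integral of $(v\cdot z)^2$ against this density along a line, so it is at most $C$. By Cauchy–Schwarz,

$$|b_i|\le C\sqrt{f_i}.\tag{12}$$

*Step 2: many disjoint groups.* This step is in the spirit of subspace concentration for cone volumes [15]. Put $\theta=(\ln k)^{-2}$ and $H=\sum_ju_ju_j^{\mathsf T}$. Let $L_0$ be spanned by the eigenvectors of $H$ with eigenvalue above $1/\theta$. Since $\operatorname{tr}H=k$, we have $\dim L_0\le\theta k$.

Call $i$ *eligible* if $f_i\ge\theta^2$ and $\mathrm{dist}(u_i,L_0)\ge\theta$. Define

$$D_{ij}=\sqrt{1-(u_i\cdot u_j)^2}.$$

This is the operator norm of $u_iu_i^{\mathsf T}-u_ju_j^{\mathsf T}$, so it obeys the triangle inequality. Choose a maximal set $J$ of eligible indices with mutual distances $D_{ij}\ge\theta$. The groups

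$$B_i=\{j\le k:\ D_{ij}<\theta/2\},\qquad i\in J,$$

are pairwise disjoint.

Let $L_1$ be spanned by $L_0$ and the $u_i$ with $i\in J$. By maximality, every index $j$ has $f_j<\theta^2$ or $\mathrm{dist}(u_j,L_1)<\theta$. Split the trace in Eq. (9) between $L_1$ and its orthogonal complement. Use $I-\Sigma\preceq I$ on the first part, and Eqs. (11) and (12) on the second:

$$|m|^2\le\dim L_1+\sum_j\mathrm{dist}(u_j,L_1)\,|b_j|\le|J|+C\theta k .$$

Since $|m|^2\ge\delta/2$ and $\delta>k/\ln k$, it follows that

$$|J|\ge\Big(\frac12-o(1)\Big)\delta .\tag{13}$$

*Step 3: the effect of removing one group.* Fix $i\in J$. Let $v$ be the projection of $u_i$ onto $L_0^\perp$, rescaled so that $u_i\cdot v=1$. Then $|v|\le1/\theta$, and

$$\sum_j|u_j\cdot v|\le\sqrt{k\,v^{\mathsf T}Hv}\le\sqrt k\,\theta^{-3/2}.$$

Set $\tau=\theta^5/\sqrt k$, and let $A$ be the set of $w\in K$ such that

$$s_i<\tau,\qquad s_j\ge\tau|u_j\cdot v|\ \text{ for all }j\notin B_i,\qquad|w|\le2\sqrt k .$$

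We bound $\mu(A)$ from below. By Chebyshev's inequality, $s_i$ lies in an interval of length 4 with probability at least $\frac34$. It lies in $[0,\frac14]$ with probability at most $\frac14$. So its density is at least $\frac18$ at some point beyond $\frac14$. By log-concavity, the density is at least $\min(f_i,\frac18)\ge\theta^2$ on $[0,\frac14]$, for large $k$. Thus $\mu(s_i<\tau)\ge\tau\theta^2$.

For $j\notin B_i$, the joint density of the nonnegative pair $(s_i,s_j)$ is at most $C/D_{ij}\le2C/\theta$. Also $\mu(|w|>2\sqrt k)\le e^{-k/2}$. A union bound gives

$$\mu(A)\ge\tau\theta^2-C\tau^2\sqrt k\,\theta^{-5/2}-e^{-k/2}=(1-o(1))\,\tau\theta^2 .$$

Now put $A_i=A-\tau\Sigma^{1/2}v$. This translation changes each $s_j$ by $-\tau\,u_j\cdot v$. Every point of $A_i$ therefore violates constraint $i$ and satisfies all constraints outside $B_i$. In particular, the sets $A_i$ with $i\in J$ are pairwise disjoint.

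Since $\Sigma\preceq I$, the translation has length at most $\theta^4/\sqrt k$. On $|w|\le2\sqrt k$ it changes the Gaussian density by a factor $1+o(1)$. Hence, for large $k$,

$$\gamma(A_i)\ge\frac{\theta^7}{2\sqrt k}\,P(X).\tag{14}$$

*Step 4: random removal.* Let $Z$ be the number of groups entirely missing from $S_\eta$. It is a sum of independent indicators. By Jensen's inequality, $\sum_i|B_i|\le k$, and Eq. (13),

$$\mathbb EZ=\sum_{i\in J}\eta^{|B_i|}\ge|J|\,\eta^{k/|J|}\ge k^{1-2\beta-o(1)} .$$

By Chebyshev's inequality, $Z\ge\frac12\mathbb EZ$ with probability $1-o(1)$. If $B_i$ is missing, then $A_i\subseteq K_{S_\eta}$. So Eq. (14) gives, with probability $1-o(1)$,

$$\frac{P(S_\eta)}{P(X)}\ge k^{1/2-2\beta-o(1)}\to\infty .$$

Finally, a union bound gives $\sum_{i\notin S}\chi_i(S)\ge1-P(X)/P(S)$ for every $S$. The second identity in Eq. (6) completes the proof. ∎

*Proof of Theorem 1(a).* If $\delta\le k/\ln k$, use $M\ge\frac12$. Otherwise, integrate $r\ge(1-o(1))/\eta$ from $\eta_0=k^{-\beta\delta/k}$ to 1. This gives $M\ge(1-o(1))\beta\delta\ln k/k$ for every fixed $\beta<\frac14$. ∎

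*Proof of Theorem 2(b).* Define

$$M^*=1+\int_0^{1/2}r(\eta)\,d\eta .$$

By Eq. (5), this is an affine function of the $\tilde\Psi_l$.

Apply Lemma 2 to each nonempty subset $S$ of a simplex, noting that $\delta(S)\le\delta$. The third identity in Eq. (6) gives

$$(1-\eta)\,r(\eta)\le8\delta ,\tag{15}$$

and continuity extends this to all multiplets. Since $\delta\ge\frac12$, we get $M^*\le1+8\delta\ln2\le8\delta$.

For the lower bound, take $\beta=0.24$. If $\delta\le k/\ln k$ or $\eta_0\ge\frac12$, then $M^*\ge1$ suffices. Otherwise the Proposition gives

$$M^*\ge1+(1-o(1))\ln\frac1{2\eta_0}\ge(1-o(1))\frac{\beta\delta\ln k}{k},$$

which is at least $\delta\ln k/(5k)$ for large $k$. ∎

## V. Twins (equal parameters)

To prove Theorem 2(a), we place a high-dimensional core behind a short gate. We then reproduce its rate exactly with a few low-dimensional blocks.

*Fans.* A *fan* is a core of $R+1$ parallel vectors of lengths $V_j^{1/h}$, where $0<V_0\le\dots\le V_R$. Then $V(T)$ is proportional to $V_{\min T}$.

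Vector $i$ can make a nonzero cut only if the smallest index already present is some $j>i$. For given $j$ this has probability $(1-\eta)\eta^{j-1}$. The core rate is therefore

$$r_Y=(1-\eta)\sum_{j=1}^Rc_j\eta^{j-1},\qquad c_j=\sum_{i<j}\Big(1-\frac{V_i}{V_j}\Big).\tag{16}$$

With $c_0=0$, these coefficients satisfy

$$j-c_j=\frac{V_{j-1}}{V_j}\,(j-c_{j-1}).$$

Solving for $V_{j-1}/V_j$ shows that every sequence with $c_{j-1}\le c_j<j$ is realized by a fan, which depends continuously on the sequence. In particular, $c_j=j/2+z_j$ is allowed whenever all $|z_j|\le\frac14$.

*The high-dimensional core.* Set

$$b=\lfloor\log_2k\rfloor-1,\qquad N=3b+1,\qquad h=6b+1,\qquad d=\Big\lfloor\frac{2^{b-1}}N\Big\rfloor,\qquad L=dN .$$

Note that $d\ge ck/\ln k$. Let $Y_\perp$ consist of $N$ copies of each vector $\lambda^je_j'$, for $1\le j\le d$, where the $e'_j$ are orthonormal. Then $\delta(Y_\perp)=d/2$.

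Suppose that $T$ contains $t$ distinct vectors, with largest index $j$. As $\lambda\to0$,

$$V(T)\sim\lambda^{hj}\,2^{1-t}\,\mathbb E(g_1)_+^h .$$

So, for nonempty $T$, the cut of a vector not yet present tends to 1 if its index is the largest so far. Otherwise it tends to $\frac12$. The limiting core rate is

$$\begin{aligned}
r_\perp&=\sum_{j=1}^dN\eta^{N-1}\Big[\tfrac12\big(1-\eta^{N(d-1)}\big)+\tfrac12\big(\eta^{N(d-j)}-\eta^{N(d-1)}\big)\Big]\\
&=\frac L2\eta^{N-1}+\frac N2\sum_{i=1}^d\eta^{Ni-1}-L\eta^{L-1}.
\end{aligned}$$

By Eq. (16), the fan of $L$ vectors with $c_j=\frac N2\lfloor j/N\rfloor$ has core rate $\frac N2\sum_{i=1}^d\eta^{Ni-1}-\frac L2\eta^{L-1}$. Put each of these two cores behind a gate of $h$ single points. By Eq. (7), the limiting rates differ by

$$\frac L2(1-\eta)^h\eta^{N-1}-\frac L2(1-\eta)^h\eta^{L-1}.\tag{17}$$

*A polynomial identity.* The first term of Eq. (17) has a large coefficient at low degree, which the restriction $c_j<j$ forbids. We can, however, split it among three other gates.

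Put $U=(1-\eta)^2$ and $W=(1+\eta)^2$. Since $4\eta=W-U$,

$$\eta^{3b}U^{3b}=4^{-3b}\sum_{j=0}^{3b}(-1)^{3b-j}\binom{3b}jW^jU^{6b-j}.$$

Assign each $j$ to one $i\in\{0,1,2\}$ with $ib\le j\le(i+1)b$. Then

$$W^jU^{6b-j}=\Gamma_i\;W^{j-ib}U^{(i+1)b-j},\qquad\Gamma_i=(1-\eta^2)^{2ib}(1-\eta)^{(10-4i)b}.$$

Each $\Gamma_i$ is the polynomial of a gate with $10b$ points, whose levels have multiplicity 1 or 2. The remaining factor has degree $2b$, and the absolute values of its coefficients sum to at most $4^b$. Consequently

$$\frac L2(1-\eta)^h\eta^{N-1}=(1-\eta)\sum_{i=0}^2\Gamma_i\sum_{j=1}^{2b+1}q_{ij}\,\eta^{j-1},\tag{18}$$

where

$$|q_{ij}|\le\frac L2\,4^{-3b}\,2^{3b}\,4^b=\frac{L}{2^{b+1}}\le\frac14 .$$

These coefficients are small enough to be supplied by fans.

*Proof of Theorem 2(a).* Each of $X$ and $X'$ is a union of mutually orthogonal blocks, listed in the table. Gates are named by their polynomial $\Gamma$, and fans by their coefficients. We put $R_*=h+L-2$, and leave free a vector $z=(z_0,\dots,z_{R_*})$ in the cube $[-\frac14,\frac14]^{R_*+1}$.

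| Block | Gate | Core size | In $X$ | In $X'$ |
|---|---|---|---|---|
| 1 | $(1-\eta)^h$ | $L$ | $Y_\perp$ | $c_j=\frac N2\lfloor j/N\rfloor$ |
| 2 | $(1-\eta)^{h-1}$ | $L+1$ | $c_L=L/2$, other $c_j=0$ | all $c_j=0$ |
| 3, 4, 5 | $\Gamma_i$, $i=0,1,2$ | $2b+2$ | $c_j=j/2$ | $c_j=j/2+q_{ij}$ |
| 6 | $1-\eta$ | $R_*+1$ | $c_j=j/2$ | $c_j=j/2+z_j$ |

Block 7 is a doublet, with angle $\pi/2$ in $X$ and $\pi(1+z_0)/2$ in $X'$. A doublet with angle $\phi$ has rate $\eta+2(1-\eta)\phi/\pi$.

These blocks use $3L+54b+11$ points on each side, which is less than $k$ for large $k$. The remaining points form an eighth block of coincident points, identical on both sides.

By Eqs. (7) and (16), block 2 cancels the second term of Eq. (17). By Eq. (18), blocks 3–5 cancel the first term. Therefore, as $\epsilon\to0$ and then $\lambda\to0$,

$$r_{X'}-r_X\to z_0(1-\eta)+\sum_{j=1}^{R_*}z_j(1-\eta)^2\eta^{j-1},\tag{19}$$

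uniformly in $z$.

It remains to obtain exact equality, and to do so with simplices. In every block, replace the overlap matrix $\rho$ by $(1-\zeta)\rho+\zeta I$, keeping the blocks mutually orthogonal. Both multiplets are now simplices.

The eighth blocks still cancel exactly. For large $k$, every other block has at most $R_*+2$ points. Hence $r_{X'}-r_X$ has degree at most $R_*+1$, and it vanishes at $\eta=1$. The polynomials $1-\eta$ and $(1-\eta)^2\eta^{j-1}$, for $1\le j\le R_*$, form a basis of the space of such polynomials. Let $\Delta(z)$ be the coordinate vector of $r_{X'}-r_X$ in this basis.

The map $\Delta$ is continuous. By Eq. (19), we can fix $\lambda$, then $\epsilon$, then $\zeta$, so small that $\|\Delta(z)-z\|_\infty\le\frac14$ on the whole cube. Then $z\mapsto z-\Delta(z)$ maps the cube into itself. By Brouwer's theorem it has a fixed point, at which $\Delta(z)=0$. For this $z$ the two rates coincide, and so do all the $\tilde\Psi_l$.

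Finally we use Lemma 1 and additivity, having taken $\epsilon$ and $\zeta$ small enough. Block 1 gives $\delta(X)\ge d/2\ge ck/\ln k$. In $X'$, each of blocks 1–6 has a one-dimensional core behind at most $10b$ levels, and blocks 7 and 8 contribute $O(1)$. Thus $\delta(X')\le C\ln k$. ∎

## VI. Discussion

Equation (3) fixes the order of the largest overestimate made by the mean-field formula. Equation (4) shows that an error of about $\sqrt k$ persists for any formula in the $\tilde\Psi_l$. The unsymmetrized probabilities for pairs already determine all the overlaps, and hence the capacity. The information is therefore lost in the symmetrization.

These are worst-case statements, and the examples involve widely separated angular scales. They are compatible with the good accuracy observed for triplets in Ref. [5]. Three limit cases complete the picture.

(i) *Flat triplets.* Let a simplex with $k=3$ approach three vectors that positively span a plane. The three angles then sum to $2\pi$, so $\tilde\Psi_2\to\frac13$ and $\tilde\Psi_3\to0$. Thus $\alpha_{\rm mf}\to6/13$ for every such shape. This explains the value $0.46154$ found for two different geometries in Ref. [5]. The cone $K\subset\mathbb R^3$ shrinks to a ray, so the true capacity tends to $2/5$.

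(ii) *Spheres.* Reference [5] suggested that Eq. (1) should give Gardner's capacity with margin $\kappa$ when the points fill a sphere. In the usual scaling [3], the points are $e_0+\kappa u/\sqrt q$, with $u$ on the unit sphere of $e_0^\perp=\mathbb R^q$. Let them become dense, and then let $q\to\infty$.

The cone becomes $\{w_0\ge\kappa|w'|/\sqrt q\}$. So $P(X)\to\Phi(-\kappa)$, where $\Phi$ is the Gaussian distribution function, and $\delta$ tends to Gardner's value. At fixed $\kappa$, every cut after the first is $O(q^{-1/2})$, and the product of the corresponding factors $1-\chi$ is $2P(X)$. Hence

$$M\to\tfrac12-\ln[2\Phi(-\kappa)],\qquad\delta\to\mathbb E(\kappa-g_0)_+^2 .$$

For large $\kappa$ these grow as $\kappa^2/2$ and $\kappa^2$. The suggestion thus fails in this scaling, by a factor tending to 2.

(iii) *Planar fans.* The formula can also underestimate the capacity, but only logarithmically. Equation (15) and $r\le k$ give $M\le1+8\delta\ln k$. For an example, take a one-level gate with $\lceil k/2\rceil$ points and a fan of $\lfloor k/2\rfloor$ vectors of widely separated lengths. Then $\delta\to\frac32$. Once a gate point is present, each core vector shorter than all its predecessors makes a cut close to 1. On average fewer than one core vector precedes the gate, so $M\ge\ln k-O(1)$.

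Two gaps remain open. We have not determined the leading constant in Eq. (3). We also do not know where, between orders $k/\ln^2k$ and $k/\ln k$, the largest capacity ratio at equal parameters lies.

## Appendix: Auxiliary computations

*a. The true capacity.* We use Theorem I of Ref. [9] in the following form. Let $\mathcal C\subseteq\mathbb R^D$ be a closed convex cone, let $n_0=\mathbb E\,\mathrm{dist}(g,\mathcal C)^2$, and let $\varepsilon\in(0,1)$. A uniformly random $n$-dimensional subspace meets $\mathcal C\setminus\{0\}$ with probability at least $1-\varepsilon$ if $n\ge n_0+a_\varepsilon\sqrt D$. The probability is at most $\varepsilon$ if $n\le n_0-a_\varepsilon\sqrt D$. Here $a_\varepsilon$ depends only on $\varepsilon$.

Identify the span of $X$ with $\mathbb R^q$, where $K$ is pointed and has nonempty interior. The $i$th copy of $X$ is its image under $G_i(G_i^{\mathsf T}G_i)^{-1/2}$, where the $G_i$ are independent $n\times q$ Gaussian matrices. By symmetry, $C_{n,p}/2^p$ is the probability that some $w$ satisfies

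$$G_i^{\mathsf T}w\in(G_i^{\mathsf T}G_i/n)^{1/2}\operatorname{int}K\quad\text{for all }i .$$

Choose pointed, full-dimensional polyhedral cones $K^\pm$ with $K^-\setminus\{0\}\subset\operatorname{int}K$ and $K\setminus\{0\}\subset\operatorname{int}K^+$. Their values $\delta^\pm=\mathbb E\,\mathrm{dist}(g,K^\pm)^2$ can be taken arbitrarily close to $\delta$. For $p=O(n)$, we have $\max_i\|G_i^{\mathsf T}G_i/n-I\|\to0$ in probability. With probability tending to 1, all the cones in the display therefore lie between $\operatorname{int}K^-$ and $K^+$.

If $n\ge qp$, the map $w\mapsto(G_i^{\mathsf T}w)_i$ is onto, and a solution exists. Otherwise its range is a uniformly random $n$-dimensional subspace of $\mathbb R^{qp}$. By general position, if it meets $(K^-)^p$ outside the origin, it almost surely meets the interior. The theorem places the transitions for $(K^\pm)^p$ at $n=p\delta^\pm+O(\sqrt p)$. This proves Eq. (2).

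*b. Proof of Lemma 2.* We use two published results on a measure $\mu$ with log-concave density relative to $\gamma$. Caffarelli's theorem [16] states that $\mu$ is the law of $T(g)$, where $T$ is a 1-Lipschitz gradient of a convex function. Hargé's inequality [17] states that $\mathbb E_\mu\phi(w-m)\le\mathbb E\phi(g)$ for every convex $\phi$.

Since $0\preceq\nabla T\preceq I$, the Gaussian Poincaré inequality gives

$$\Sigma\preceq\mathbb E(\nabla T)^2\preceq\mathbb E\nabla T\preceq I.$$

Moreover $T(g)\in K$ and $\mathbb E|T(g)|^2=k$. By Gaussian integration by parts and Eq. (9),

$$\delta\le\mathbb E|g-T(g)|^2=2k-2\,\mathbb E\operatorname{tr}\nabla T\le2k-2\operatorname{tr}\Sigma=2|m|^2 .$$

For the reverse bound, let $w$ have law $\mu$ and be independent of $g$, and put $u=w-m$. Let $\varphi=\frac12\mathrm{dist}(\cdot,K)^2$, which is convex and homogeneous of degree 2, and put $y=\nabla\varphi(u+g)$. Then $v=u+g-y$ is the projection of $u+g$ onto $K$.

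As a function of $w$, the field $v$ is Lipschitz and takes values in $K$. It therefore points weakly inward on every facet, and the divergence theorem gives $\mathbb E\operatorname{div}_wv\le\mathbb E\,w\cdot v$. Integrating by parts in $g$ on the left, and using Eq. (9) on the right, this reads

$$k-\mathbb E\,g\cdot y\le k-|m|^2-\mathbb E\,u\cdot y-m\cdot\mathbb Ey .$$

We have $(u+g)\cdot y=|y|^2=2\varphi(u+g)$. Convexity then gives

$$(g-u)\cdot y=2[\varphi(u+g)-u\cdot y]\le2\varphi(g),$$

and the right side has mean $\delta$. By Hargé's inequality, $\mathbb E|y|^2\le2\,\mathbb E\varphi(\sqrt2\,g)=2\delta$. Combining these estimates,

$$|m|^2\le\delta+|m|\sqrt{2\delta}\le2\delta+\tfrac12|m|^2,$$

so $|m|^2\le4\delta$.

For the last claim, Eq. (10) with $\phi=1$ gives $m=\sum_if_i\xi_i/\sigma_i$. Hence $|m|^2=\sum_if_i\,\mathbb Es_i$.

Fix $i$, and let $Z=w\cdot\xi_i$ under $\gamma$ conditioned on $K_{X\setminus i}$. Its density $\psi$ is positive and log-concave, and $\Pr(Z<0)=\chi$, where $\chi=\chi_i(X\setminus i)$. Its distribution function is also log-concave, so $\Pr(Z\le t)\le\chi e^{at}$ with $a=\psi(0)/\chi$. Therefore

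$$\mathbb EZ_+\ge\int_0^\infty(1-\chi e^{at})_+\,dt=\frac{-\ln\chi-(1-\chi)}a\ge\frac{(1-\chi)^2}{2a}.$$

Conditioning further on $Z\ge0$ yields $\mu$, so

$$f_i\,\mathbb Es_i=\frac{\psi(0)\,\mathbb EZ_+}{(1-\chi)^2}\ge\frac\chi2 .$$

Summing over $i$ completes the proof. ∎
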